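\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\newcommand{\UU}{\mathsf{U}}
\newcommand{\SU}{\mathsf{SU}}
\newcommand{\PU}{\mathsf{PU}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\gd}{g_{\mathsf{depth}}}
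\newcommand{\gs}{g_{\mathsf{size}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{The optimal essential norm of deep random unitary circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Baer and Haah showed that a brickwork circuit of depth $D$ with independent Haar random gates
has essential norm $e^{-\Omega(D)}$, uniformly in the number $n$ of qubits and in the representation.
We ask how small the essential norm can be when the gates may have any joint distribution.
For $n^C\le D\le 4^n/(100n)$, where $C$ is a large absolute constant,
we prove that the optimum on a chain without ancillas is $\exp(-\Theta(nD\log D))$.
Long-range gates do not help:
with $L$ gates on arbitrary pairs, where $n^C\le L\le 4^n/100$, the optimum is $\exp(-\Theta(L\log L))$.
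In contrast, the brickwork exponent is optimal up to a constant factor when $2\le D\le n-2$.

Our ensemble uses a slight reweighting, which we do not know how to sample efficiently.
Without the reweighting, the same bound holds in every irreducible representation
that does not occur in the moments of order at most $D^{0.9}$.
As a consequence, for $n^C\le t\le 4^n$ there are exact weighted unitary $t$-designs
of depth $O(t/\log t)$ on a chain.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Random circuits serve as inexpensive substitutes for Haar random unitaries.
A demanding test of such a substitute is to compare it with the Haar measure
in all representations at once.
This paper is about how well a circuit of given depth or size can pass that test.

\begin{definition}
Let $d=2^n$, and let $\mu$ be the Haar probability measure on $\PU(d)$.
For a probability measure $\nu$ and a representation $\rho$ of $\PU(d)$, put
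\begin{align*}
&\text{moment operator} & M(\nu,\rho)&=\int\rho(U)\,\rd\nu(U),\\
&\text{essential norm} & g(\nu)&=\sup\{\norm{M(\nu,\rho)}:\rho\text{ is a nontrivial irrep}\}.
\end{align*}
\end{definition}

The number $1-g(\nu)$ is the spectral gap of \cite{BH26}.
It is also the gap on $\SU(d)$ if each sample is given a uniformly random central phase.

\begin{definition}
A gate is an arbitrary two-qubit unitary.
Circuits act on $n$ qubits, without ancillas or measurements.
\begin{itemize}
\item $\gd(n,D)$ is the infimum of $g(\nu)$ over all distributions on circuits
with $D$ layers of disjoint nearest-neighbor gates on an open chain.
\item $\gs(n,L)$ is the infimum of $g(\nu)$ over all distributions on circuits
with at most $L$ gates on arbitrary pairs of qubits. The pairs may be random.
\end{itemize}
\end{definition}

The constant gap theorem of Baer and Haah \cite{BH26} gives $\gd(n,D)\le e^{-cD}$,
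a constant factor for each layer.
We show that deep circuits can gain a power of $D$ for each gate, and no more.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $n\ge2$.
\begin{enumerate}
\item If $2\le D\le n-2$, then $2^{-D-2}\le\gd(n,D)\le e^{-cD}$
(see \ref{lem:BH} and \ref{prop:cone}).
\item If $n^C\le D\le 4^n/(100n)$, then $e^{-CnD\log D}\le\gd(n,D)\le e^{-cnD\log D}$
(see \ref{thm:deep} and \ref{thm:lower}).
\item If $n^C\le L\le 4^n/100$, then $e^{-CL\log L}\le\gs(n,L)\le e^{-cL\log L}$
(see \ref{thm:deep} and \ref{thm:lower}).
\end{enumerate}
\end{theorem}

The main contribution is the upper bound in (2), which implies that in (3).
The lower bounds are short adaptations of known arguments.
The ranges in (2) and (3) end at the right order,
since $O(4^n)$ gates in depth $O(4^n/n)$ produce the Haar measure itself.

The rate in (2) cannot come from repeating a shallow symmetric step.
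If $\nu$ is invariant under inversion and has depth $D_0\le n-2$,
its moment operators are self-adjoint,
and \ref{prop:cone} gives $g(\nu^{*k})=g(\nu)^k\ge2^{-3kD_0}$.

The theorem has two limitations.
The constant $C$ is large, and we do not determine the optimum for depths between $n-2$ and $n^C$.
Also, our optimal measure is a convolution of simple steps multiplied by a density $1+O(e^{-cD})$,
and we have no efficient way to evaluate this density.
The convolution alone already attains the bound outside the moments of order $D^{0.9}$.

\begin{corollary}[See \ref{cor:design}]
For $n^C\le t\le 4^n$ there is an exact weighted unitary $t$-design
consisting of circuits of depth $O(t/\log t)$ on a chain.
If in addition $t\le4^{(1-\alpha)n}$ for a constant $\alpha>0$,
this depth is optimal up to a constant factor.
\end{corollary}

\subsection{Previous work}

Spectral gaps of random circuits were studied in a long line of work, including \cite{BHH16,CHH25},
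before \cite{BH26} obtained a bound independent of both $n$ and the representation.
Dong and Fan \cite{DF26} then computed the essential norm of Haar brickwork:
it equals $(\frac45\cos\frac\pi n)^{D-1}$ for even $D$ and $n\ge4$.
Further progress therefore requires a different ensemble.
Anshu, Balasubramanian, Haferkamp, Harrow, and Tan \cite{ABH26}
combined \cite{BH26} with Kassabov's expanders \cite{Kas07}
to get a constant gap from a constant number of depth-one circuits.
Their walk also decays by a constant factor per layer,
but it spends only $O(1)$ random bits per step. We rely on this feature.

The closest work is that of Li, Han, Li, Li, and Liu \cite{LHL26}.
For all $t\ge n^{\Omega(1)}$, they construct $t$-designs of constant multiplicative error
with optimal gate count and depth.
When the gate count $L$ is exponential in $n$,
they use Casimir inequalities to prove decay $e^{-\Omega(L\log L)}$ on irreps of high degree,
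with slower decay on the others.
For smaller $L$ they glue local designs, which does not give an operator norm bound at this rate.
We make the same division into high and low degree.
Our high degree estimate has a different proof and holds already at polynomial size,
and we then remove the slow irreps altogether.
Our designs are exact, while theirs cover smaller orders $t$ than ours.

Du, Cheng, and Ma \cite{DCM26} obtain exact designs without ancillas
in depth $O(t\log t\log(nt))$ using long-range gates.
The passage from approximate to exact uniformity for finite group actions is studied in \cite{AL13}.
The dimension count behind our lower bound follows the lower bound for designs in \cite{BHH16}.

\subsection{Proof ideas}

To reach $e^{-cnD\log D}$, we want each gate to carry about $\log D$ random bits,
and each bit to contract by a constant factor.

We split the qubits into a control register of dimension $Q\approx D^{0.01}$ and the remainder.
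For each basis state of the control, which we call a \emph{branch},
we run an independent copy of the walk of \cite{ABH26} on the remainder.
One step in all branches uses $\Theta(Q)$ random bits.
The generators are shared by the branches, so the main cost is to look up these bits.
We do that in depth $O(Q/(n\log Q))$ by storing $\Omega(\log Q)$ bits in each rotation angle.
See \S\ref{sec:table}.

This walk contracts a vector at the desired rate unless the vector is invariant in most branches.
We therefore run it twice, in two bases of the control register.
What remains is the overlap of a vector invariant in most branches of the first basis
with a vector invariant in most branches of the second.
The two invariance groups generate the whole unitary group,
but this only bounds the squared overlap by $1-Q^{-15}$.
To amplify the bound, we choose many random orthogonal subspaces of the remainder.
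Each subspace carries its own commuting copy of the two groups.
In a large irrep, a constant fraction of these copies contribute a factor $1-Q^{-15}$.
See \S\ref{sec:controlled}.

Finitely many small irreps are left.
Brickwork layers make the corresponding part of the density nearly constant,
and we then divide the measure by that part.
See \ref{lem:reweight} and \S\ref{sec:deep}.

\subsection{Conventions and remarks}

Representations are unitary and of finite dimension, and $\norm{\cdot}$ is the operator norm.
Constants, including those in $O(\cdot)$, are absolute unless stated otherwise,
and $c>0$ may decrease from line to line.
The ranges in \ref{thm:main}(2,3) are empty unless $n$ is large, so we assume that it is.
When a representation is understood, $\Pi(K)$ is the projector onto the vectors fixed by a compact group $K$.
For a subspace $\cW\subseteq\CC^d$, we write $\UU(\cW)$ for the unitaries that are the identity on $\cW^\perp$.
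We regard representations of $\PU(d)$ as representations of $\UU(d)$,
and write $\tau_{t,t}(U)=U^{\otimes t}\otimes\bar U^{\otimes t}$.

We use the following three results.

\begin{lemma}[{\cite[Theorem 1.3(3)]{BH26}}]\label{lem:BH}
For $n\ge2$, two brickwork layers of independent Haar random gates
have essential norm at most $1-2^{-53}$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 1.4]{ABH26}}]\label{lem:expander}
There is a constant $\Delta>0$ such that, for every large $m$ divisible by $3$,
there are depth-one circuits $V_1,\dots,V_{25}$ on $m$ qubits with
$\norm{\frac1{25}\sum_i\sigma(V_i)}\le1-\Delta$
for every nontrivial irrep $\sigma$ of $\PU(2^m)$.
\end{lemma}

\begin{lemma}[\cite{YAZ24}]\label{lem:synth}
On a chain of $m$ qubits without ancillas,
every unitary has a circuit of depth $O(4^m/m)$,
and every diagonal unitary has a circuit of depth $O(2^m/m)$.
\end{lemma}

The next lemma removes finitely many slow irreps without spoiling the others.
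Its proof is a Neumann series in the Fourier algebra \cite{Eym64}.

\begin{lemma}[Reweighting]\label{lem:reweight}
Let $\nu$ be a probability measure on $\PU(d)$,
and let $\Lambda$ be a finite set of nontrivial irreps closed under duality. Suppose that
\[
\delta=\sum_{\rho\in\Lambda}(\dim\rho)^2\norm{M(\nu,\rho)}\le\frac12,
\qquad
\epsilon=\sup_{\rho\notin\Lambda\cup\{1\}}\norm{M(\nu,\rho)}\le\frac14,
\]
where the supremum is over irreps.
Then there is a probability measure $\nu'$, with density $1+O(\delta+\epsilon)$ with respect to $\nu$,
such that $g(\nu')\le4\epsilon$.
\end{lemma}

\begin{proof}
Define the real function
\[
\phi(U)=\sum_{\rho\in\Lambda}(\dim\rho)\Tr\big(M(\nu,\rho)\rho(U)^\dagger\big)
\]
and the signed measure $\xi=\nu-(1+\phi)\mu$.
By Schur orthogonality, $M(\xi,\rho)$ is zero for $\rho\in\Lambda\cup\{1\}$
and equals $M(\nu,\rho)$ for all other irreps.
Hence $\norm{M(\xi,\rho)}\le\epsilon$ in every representation.

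Call $U\mapsto\langle a,\sigma(U)b\rangle$ a unit coefficient
if $a,b$ are unit vectors in a representation $\sigma$.
For a unit coefficient $h$, the operator $M(h\xi,\rho)$ is a block of $M(\xi,\sigma\otimes\rho)$,
so its norm is at most $\epsilon$.
By singular value decomposition, $\phi$ is a combination of unit coefficients
whose weights have absolute sum at most $\delta$. In particular $\abs\phi\le\delta$.
Products of unit coefficients are unit coefficients.
Therefore the positive function
\[
w=\frac1{1+\phi}=\sum_{j\ge0}(-\phi)^j
\]
is such a combination with absolute sum at most $2$,
and $\norm{M(w\xi,\rho)}\le2\epsilon$ for all $\rho$.

Now $w\nu=\mu+w\xi$. Its total mass is within $2\epsilon$ of $1$,
and its moment operator in any nontrivial irrep has norm at most $2\epsilon$.
Take $\nu'$ to be its normalization.
\end{proof}

\section{Controlled unitary groups}\label{sec:controlled}

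Write $\CC^d=\cC\otimes\cE$, where $\dim\cC=Q=2^q$ and $\dim\cE=N=2^{n-q}$.
In this section we assume that $Q$ exceeds a large absolute constant and that
\begin{equation}\label{eq:range}n\le Q,\qquad q\le n/50 .
\end{equation}
Thus $N\ge Q^{49}$. Let $(e_s)$ be the computational basis of $\cC$.
We need a second basis of the kind that appears in Kashin's theorem \cite{Kas77}.

\begin{lemma}\label{lem:basis}
There is a constant $\kappa\in(0,\frac14)$ such that, for all large $Q$, some $V\in\UU(Q)$ has these properties.
Every entry has modulus at least $Q^{-2}$,
and every submatrix with at most $\kappa Q$ rows and at most $\kappa Q$ columns has norm at most $\frac12$.
\end{lemma}

\begin{proof}
For Haar random $V$ and unit vectors $a,b$, we have $\Pr[\abs{\langle a,Vb\rangle}^2>x]=(1-x)^{Q-1}$.
The first property therefore fails with probability at most $1/Q$.
Put $r=\lfloor\kappa Q\rfloor$.
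The unit sphere of $\CC^r$ has a $\frac14$-net with at most $9^{2r}$ points,
and the norm of a matrix is at most twice its largest matrix element between net points.
So the second property fails with probability at most $\binom Qr^2 9^{4r}e^{-(Q-1)/16}$,
which tends to zero if $\kappa$ is small.
\end{proof}

Fix such a $V$ and put $f_s=Ve_s$.
For a set $R$ of branches and a subspace $\cE_0\subseteq\cE$, define
\[
K_R(\cE_0)=\prod_{s\notin R}\UU(e_s\otimes\cE_0),
\qquad
K'_R(\cE_0)=\prod_{s\notin R}\UU(f_s\otimes\cE_0).
\]

\begin{definition}
An irrep of a unitary group is \emph{$\ell$-small} if its highest weight
has fewer than $\ell$ positive entries, fewer than $\ell$ negative entries,
and no entry of absolute value $\ell$ or more.
\end{definition}

\begin{proposition}\label{prop:level}
Assume \eqref{eq:range} with $Q$ large, and let $\abs R,\abs{R'}\le\kappa Q$.
In every irrep of $\UU(d)$ that is not $Q^{44}$-small,
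\[
\norm[\big]{\Pi(K'_{R'}(\cE))\,\Pi(K_R(\cE))}^2\le2e^{-Q^3}.
\]
\end{proposition}

We first prove a weak bound valid in all representations,
then count fixed vectors in irreps that are not small,
and finally combine the two.

\subsection{Generation}

The next lemma deduces a gap from generation by short words, as in \cite{Sha99,Kas07}.
It matters that the word length does not depend on $\dim\cE_0$.

\begin{lemma}\label{lem:generation}
Let $\abs R,\abs{R'}\le\kappa Q$, $K=K_R(\cE_0)$, and $K'=K'_{R'}(\cE_0)$.
Every element of $\UU(\cC\otimes\cE_0)$ is a product of $O(Q^7)$ elements of $K\cup K'$.
Consequently, with $\gamma=Q^{-15}$, in every representation
\begin{equation}\label{eq:weak}
\Pi(K)\Pi(K')\Pi(K)\preceq(1-\gamma)\one+\gamma\,\Pi(\UU(\cC\otimes\cE_0)).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\dim\cE_0=1$, so that all the groups act on $\cC$.
A \emph{phase gate along} $u\in\cC$ is an element of $\UU(\CC u)$.
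Say that $u$ has cost at most $m$ if every phase gate along $u$
is a product of at most $m$ elements of $K\cup K'$.
The overlap of $a$ and $b$ is $\abs{\langle a,b\rangle}/(\norm a\norm b)$.
We use two rules.

\smallskip
(i) \emph{If $a,b$ have cost at most $m$ and overlap $\eta\in(0,\frac12]$,
then every vector in $\spn(a,b)$ has cost $O(m/\eta)$.}
On the Bloch sphere of this plane, the phase gates along $a$ and $b$
are the rotations about two axes that meet at the angle $\theta=2\arcsin\eta$.
Two rotations take $a$ to any point of the cap of radius $2\theta$ about $a$.
Each further rotation, alternating the axes, enlarges the radius of the reachable cap by $\theta$.
So $O(1/\eta)$ phase gates take $\CC a$ to any line of the plane.
Conjugating by this word proves the rule.

\smallskip
(ii) \emph{Let $a,b$ have overlap at most $\frac12$.
If for some $w\ne0$ all vectors in $\spn(a,w)\cup\spn(b,w)$ have cost at most $m$,
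then $a+b$ has cost $O(m)$.}
We may assume that $a+b$ is in neither span.
Then $a+xw$ and $b-xw$ are nonzero for all $x\ge0$, and their overlap tends to $1$ as $x\to\infty$.
It equals $\frac12$ for some $x$, and (i) applies.

\smallskip
Let $\cA=\spn\{e_s:s\notin R\}$ and $\cB=\spn\{f_s:s\notin R'\}$.
Fix $f=f_{s_0}$ with $s_0\notin R'$.
By \ref{lem:basis} and (i), vectors in $\spn(e_s,f)$ have cost $O(Q^2)$ for $s\notin R$.
By (ii), so do vectors in $\spn(e_s,e_{s'})$ for $s,s'\notin R$.
A unitary of a plane is a product of two phase gates,
and a unitary of $\cA$ is a product of $O(Q^2)$ unitaries of coordinate planes.
Hence every vector of $\cA$ has cost $O(Q^4)$. The same holds for $\cB$.

By \ref{lem:basis}, overlaps between $\cA^\perp$ and $\cB^\perp$ are at most $\frac12$.
Thus $\cA+\cB=\cC$.
By Jordan's lemma on two projectors,
a vector of $\cB$ orthogonal to $\cA\cap\cB$ also has overlap at most $\frac12$ with every vector of $\cA$.
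Since $\kappa<\frac14$, there is a nonzero $w\in\cA\cap\cB$.
Rule (ii) now shows that every vector of $\cC$ has cost $O(Q^4)$.
By the spectral theorem, every element of $\UU(\cC)$ has word length $O(Q^5)$.

For general $\cE_0$, the same words give $\UU(\cC)\otimes\one_{\cE_0}$.
By conjugation, every element of every group $\UU(u\otimes\cE_0)$ has length $O(Q^5)$.
Block Givens elimination writes a unitary of $\cC\otimes\cE_0$ as a product of $O(Q^2)$ unitaries,
each supported on two branches.
By the cosine--sine decomposition, each of these has the form
\[
(U_1\oplus U_2)\,e^{\ii\sigma^y\otimes\Theta}\,(U_3\oplus U_4).
\]
The middle factor is block diagonal in the eigenbasis of $\sigma^y$.
So this is a product of six elements of groups $\UU(u\otimes\cE_0)$,
and the total word length is $m=O(Q^7)$.

Let $v$ be a $K$-fixed unit vector orthogonal to the $\UU(\cC\otimes\cE_0)$-fixed vectors,
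and let $x=\norm{v-\Pi(K')v}$.
Elements of $K\cup K'$ move $v$ by at most $2x$,
so elements of $\UU(\cC\otimes\cE_0)$ move it by at most $2mx$.
Averaging over this group gives $1\le2mx$.
Thus $\norm{\Pi(K')v}^2\le1-1/(4m^2)\le1-\gamma$, which is \eqref{eq:weak}.
\end{proof}

\subsection{Counting fixed vectors}

Recall the branching rule for unitary groups.
The irrep of $\UU(j)$ with highest weight $\lambda$ has a basis indexed by Gelfand--Tsetlin patterns.
These are arrays of integer rows $\lambda^{(1)},\dots,\lambda^{(j)}=\lambda$,
where row $h$ has length $h$ and
\[
\lambda^{(h+1)}_{a+1}\le\lambda^{(h)}_a\le\lambda^{(h+1)}_a .
\]
Row $h$ records the irrep of $\UU(h)$ containing the basis vector.

\begin{lemma}\label{lem:fixed}
Let $\rho$ be an irrep of $\UU(j)$ that is not $\ell$-small, and let $2\ell\le w\le j$. Then
\[
\dim\rho^{\UU(w)}\le e^{-\ell w/(4j)}\dim\rho .
\]
\end{lemma}

\begin{proof}
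The number $Z_i=\dim\rho^{\UU(i)}$ counts the patterns whose row $i$ is zero.
It suffices to prove
\begin{equation}\label{eq:ratio}
Z_{i+1}\le\frac{Z_i}{1+\ell/j}\qquad(\ell\le i<j),
\end{equation}
because $1+\ell/j\ge e^{\ell/(2j)}$ and there are at least $w/2$ steps from $\ell$ to $w$.
Passing to the dual if necessary, we have $\lambda_\ell\ge1$ or $\lambda_1\ge\ell$.

In either case we divide the patterns with row $i$ zero into classes.
Within a class, we encode a pattern by a strictly increasing sequence $i<x_1<\dots<x_\ell$,
taken from a range of at most $j$ integers. The encoding will have two properties.
\begin{enumerate}
\item[(a)] If $x$ occurs in a class, so does every strictly increasing $x'$ with $i<x'_a\le x_a$ for all $a$.
\item[(b)] If row $i+1$ is zero, then $x_1>i+1$.
\end{enumerate}
Note that for $a\le\ell$ the entry $\lambda^{(h)}_a$ is zero at $h=i$ and is nondecreasing in $h$.

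Suppose $\lambda_\ell\ge1$. Let $x_a$ be the first $h>i$ with $\lambda^{(h)}_a\ge1$.
Interlacing makes this sequence strictly increasing.
A class fixes $\max(\lambda^{(h)}_a,1)$ for $a\le\ell$, and all the other entries.
Lowering $x$ to $x'$ changes some entries from $0$ to $1$.
If $\lambda^{(h)}_a$ is changed, its upper bounds $\lambda^{(h+1)}_a$ and, when $a>1$, $\lambda^{(h-1)}_{a-1}$
are at least $1$ afterwards, since $x'_{a-1}<x'_a\le h$.
Rows $i$ and $j$ do not change. This proves (a).

Suppose instead $\lambda_1\ge\ell$.
Let $y_a$ be the first $h>i$ with $\lambda^{(h)}_1\ge a$, and put $x_a=y_a+a-1$.
A class fixes $\max(\lambda^{(h)}_1,\ell)$ for all $h$, and all entries other than the first of each row.
Lowering $x$ raises some first entries, keeps them nondecreasing in $h$, and leaves rows $i$ and $j$ unchanged.
First entries have no other upper bounds, so (a) holds again.
Property (b) is clear in both cases.

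Now fix a class. Given $x$ in it with $x_1>i+1$, delete one term and insert $i+1$ at the front.
By (a) this produces $\ell$ distinct members of the class that begin with $i+1$.
Each of these arises from at most $j$ sequences $x$.
Hence the fraction of the class with $x_1>i+1$ is at most $1/(1+\ell/j)$,
and \eqref{eq:ratio} follows from (b).
\end{proof}

\begin{corollary}\label{cor:small}
Let $\rho$ be an irrep of $\UU(d)$ that is not $\ell$-small.
Let $\ell_0\le\ell$, and let $w$ be even with $4\ell\le w\le d$.
The $\ell_0$-small constituents of $\rho|_{\UU(w)}$ have total dimension at most
$d^{2\ell_0^2}e^{-\ell w/(8d)}\dim\rho$.
\end{corollary}

\begin{proof}
An $\ell_0$-small irrep occurs in a tensor product of at most $2\ell_0^2$ copies
of the defining representation and its dual, so its dimension is at most $d^{2\ell_0^2}$.
It contains a $\UU(w/2)$-fixed vector,
since each branching step can remove one positive and one negative entry of the highest weight.
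The number of these constituents, with multiplicity, is thus at most $\dim\rho^{\UU(w/2)}$.
Apply \ref{lem:fixed}.
\end{proof}

\subsection{Random subspaces}

Averages over subspaces of the form $\cC\otimes\cE_0$ are not scalars in an irrep.
The following observation bounds them by averages that are.

\begin{lemma}\label{lem:couple}
Let $\cF\subseteq\cE$ and $wQ\le m\le\dim\cF$.
A uniformly random $w$-dimensional subspace $\cW\subseteq\cC\otimes\cF$
and a uniformly random $m$-dimensional subspace $\cE_0\subseteq\cF$
can be coupled so that $\cW\subseteq\cC\otimes\cE_0$.
\end{lemma}

\begin{proof}
The components of the vectors of $\cW$ in the $Q$ branches span a subspace of $\cF$ of dimension at most $wQ$.
Choose $\cE_0$ uniformly among the $m$-dimensional subspaces of $\cF$ containing it.
The resulting law is $\UU(\cF)$-invariant, and hence uniform.
\end{proof}

\begin{proof}[Proof of \ref{prop:level}]
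Put
\[
\gamma=Q^{-15},\qquad k=2Q^{18},\qquad \ell_0=8kQ^2=16Q^{20},\qquad \ell=Q^{44}.
\]
Choose subspaces $\cE_1,\dots,\cE_k$ of dimension $N/(2k)$ one after another,
with $\cE_j$ uniform in $\cF_j=(\cE_1+\dots+\cE_{j-1})^\perp\subseteq\cE$.
Each $\cF_j$ is a uniformly random subspace of dimension at least $N/2$. Let
\[
P_j=\Pi(\UU(\cC\otimes\cE_j)),\qquad B_j=\prod_{i\le j}\big((1-\gamma)\one+\gamma P_i\big).
\]

Let $v$ and $v'$ be unit vectors fixed by $K_R(\cE)$ and $K'_{R'}(\cE)$, respectively.
Put $T_j=\Pi(K'_{R'}(\cE_j))\Pi(K_R(\cE_j))$.
Operators with different indices $j$ commute, because the subspaces are orthogonal.
Every $K_R(\cE_j)$ fixes $v$, and every $K'_{R'}(\cE_j)$ fixes $v'$.
Therefore $\langle v',v\rangle=\langle v',T_1\cdots T_kv\rangle$.
By \eqref{eq:weak}, $\abs{\langle v',v\rangle}^2\le\langle v,B_kv\rangle$.
This holds for every choice of the subspaces, so
\begin{equation}\label{eq:overlap}
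\abs{\langle v',v\rangle}^2\le\norm{\Ex B_k}.
\end{equation}

For $\cW\subseteq\CC^d$, let $S(\cW)$ project onto the sum of the $\ell_0$-small irreducible
subrepresentations of $\UU(\cW)$. Put $S_j=S(\cC\otimes\cF_j)$. We claim that
\begin{equation}\label{eq:two}
\Ex[P_j\mid\cE_1,\dots,\cE_{j-1}]\preceq\tfrac12\one+S_j,
\qquad
\Ex S_j\preceq k^{-1}e^{-Q^3}\one .
\end{equation}

For the first inequality, let $\cW$ be uniform in $\cC\otimes\cF_j$ of dimension $w_0=N/(2kQ)\ge2\ell_0$.
By \ref{lem:couple}, the conditional mean of $P_j$ is at most $\Ex_{\cW}\Pi(\UU(\cW))$.
By Schur's lemma, this operator acts on an irrep $\sigma$ of $\UU(\cC\otimes\cF_j)$
as the scalar $\dim\sigma^{\UU(w_0)}/\dim\sigma$.
If $\sigma$ is not $\ell_0$-small, \ref{lem:fixed} bounds the scalar by $e^{-\ell_0w_0/(4d)}=e^{-1}$.

For the second inequality, let $\cW$ be uniform in $\CC^d$ of dimension $w_1=N/(2Q)\ge4\ell$.
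Couple it so that $\cW\subseteq\cC\otimes\cF_j$.
By interlacing, the restriction of an $\ell_0$-small irrep has only $\ell_0$-small constituents.
Hence $S_j\preceq S(\cW)$.
By Schur's lemma and \ref{cor:small}, $\Ex S(\cW)$ is a scalar no larger than
\[
d^{2\ell_0^2}e^{-\ell/(16Q^2)}\le\exp\big(512Q^{41}-Q^{42}/16\big)\le k^{-1}e^{-Q^3},
\]
where we used $n\le Q$. This proves \eqref{eq:two}.

The operator $B_{j-1}$ lies between $0$ and $\one$ and commutes with $\UU(\cC\otimes\cF_j)$.
We may therefore multiply the first inequality of \eqref{eq:two} by it, and obtain
\[
\Ex B_j\preceq(1-\gamma/2)\Ex B_{j-1}+\Ex S_j .
\]
Iterating gives $\norm{\Ex B_k}\le e^{-\gamma k/2}+e^{-Q^3}=2e^{-Q^3}$.
Together with \eqref{eq:overlap}, this is the claim.
\end{proof}

\section{Table lookup}\label{sec:table}

All circuits in this section are exact and act on the chain of $n$ qubits.
A \emph{borrowed} qubit may start in any state, and the completed circuit acts on it as the identity.
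Any permutation of the qubits has depth $O(n)$, so the positions of the registers will not matter.

The first lemma spreads one lookup over the whole chain.
It adapts the use of swap networks on borrowed qubits in \cite{LKS24}.

\begin{lemma}\label{lem:rotation}
Let $m\le n/10$ and $2^m\ge n^2$.
Let $z$ be a register of $m$ qubits, and let $u$ be another qubit.
For every real function $\varphi$, the unitary $e^{\ii\varphi(z)Z_u}$
has a circuit of depth $O(2^m/n)+n^{O(1)}$.
\end{lemma}

\begin{proof}
Let $B$ be the largest power of two not exceeding $n/(2m)$.
Write $z=(j,z')$, where $j$ takes $B$ values.
The pair $(z',u)$ occupies $m'=m-\log_2B+1$ qubits, and $m/2\le m'\le m$.
Borrow $B$ disjoint intervals of $m'$ qubits.

Let $S$ swap $(z',u)$ with interval $j$, controlled on $j$.
It is a product of at most $n$ unitaries on $\log_2B+2$ qubits each, so its depth is $n^{O(1)}$.
Let $A$ apply, for all $j$ in parallel, the diagonal unitary $e^{\ii\varphi(j,\,\cdot\,)Z/2}$ to interval $j$,
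where $Z$ acts on the last qubit of the interval.
By \ref{lem:synth}, its depth is $O(2^{m'}/m')=O(2^m/n)$.

The unitary $W=SAS$ equals $e^{\ii\varphi(z)Z_u/2}$
times a diagonal unitary on $j$ and the borrowed qubits.
This extra factor cancels in $WX_uW^{-1}X_u=e^{\ii\varphi(z)Z_u}$.
\end{proof}

To gain a further factor $\log Q$, we store many bits in one angle.
Reading them requires a large multiple of the angle,
and repeating the lookup would be too expensive.
Instead we express the multiple through disjoint parity checks.
This is the mechanism of batch codes \cite{IKOS04} and is related to quantum mass production \cite{Kre23}.

\begin{proposition}\label{prop:table}
There is a constant $C_1$ such that the following holds if $Q=2^q\ge n^{C_1}$ and $q\le n/50$.
For every $F:\{0,1\}^q\to\{0,1\}$, the unitary $|s,a\rangle\mapsto|s,a\oplus F(s)\rangle$
has a circuit of depth $O(Q/(nq))$.
\end{proposition}

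\begin{proof}
Let $w$ be the power of two in $(q/40,q/20]$, and put $p=2^w$.
Split the address as $s=(x,i,z)$.
Here $x$ is a point of the affine plane $\FF_p^2$, $i\in\{1,\dots,w/2\}$,
and $z$ takes $2Q/(wp^2)$ values. Define the integer
\[
\theta(x,z)=\sum_{i=1}^{w/2}F(x,i,z)\,2^{2i-1}.
\]
Borrow a $w$-qubit register $y\in\{0,\dots,p-1\}$ and a qubit $u$.

\smallskip
\emph{Step i. Multiples of an angle.}
Fix and order $p$ directions in the plane.
Let $\cL(x,y)$ be the set of lines through $x$ in the first $y$ directions.
They meet only at $x$, so
\[
y\,\theta(x,z)=\sum_{l\in\cL(x,y)}\ \sum_{x'\in l}\theta(x',z)
\;-\sum_{x'\in\bigcup\cL(x,y),\ x'\ne x}\theta(x',z).
\]
This has the form
\[
\frac{2\pi}p\,y\,\theta(x,z)=\sum_o a_o(x,y)\varphi_o(z),\qquad a_o(x,y)\in\{0,1\},
\]
where $o$ ranges over the $p^2$ points and the $p^2$ lines in the chosen directions.
For each $o$ we apply
\[
e^{\ii\varphi_o(z)Z_u/2}\,X_u^{a_o(x,y)}\,e^{-\ii\varphi_o(z)Z_u/2}\,X_u^{a_o(x,y)}
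=e^{\ii a_o(x,y)\varphi_o(z)Z_u}.
\]
The product is $e^{2\pi\ii y\theta(x,z)Z_u/p}$.

\smallskip
\emph{Step ii. Addition.}
Conjugate by the map $y\mapsto-y\bmod p$, controlled on $u$.
This gives $e^{2\pi\ii y\theta(x,z)/p}$, which does not involve $u$.
Conjugating by the Fourier transform on $y$ then gives the adder
$y\mapsto y'=y+\theta(x,z)\bmod p$.

\smallskip
\emph{Step iii. Extraction of one bit.}
Let $k=2i-1$. Bit $k-1$ of $\theta(x,z)$ is zero.
Hence the carry into position $k$ is $y_{k-1}(1\oplus y'_{k-1})$, and
\[
F(x,i,z)=y_k\oplus y_{k-1}\oplus y'_k\oplus y_{k-1}y'_{k-1}.
\]
We can add a bit of $y$, selected by $i$, to any other work qubit.
Conjugating by the adder does the same for a bit of $y'$.
For the product term we borrow a qubit $b$, as in \cite{BBC95}, and perform
\[
a\leftarrow a\oplus y_{k-1}b,\qquad b\leftarrow b\oplus y'_{k-1},\qquad
a\leftarrow a\oplus y_{k-1}b,\qquad b\leftarrow b\oplus y'_{k-1}.
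\]
This adds $F(s)$ to $a$ with six uses of the adder or its inverse, and restores all borrowed qubits.

\smallskip
In total we used \ref{lem:rotation} $O(p^2)$ times,
together with $O(p^2)$ unitaries on at most $4w$ qubits each.
By \ref{lem:synth}, the depth is at most
\[
O(p^2)\Big(\frac{Q}{wp^2n}+p^8+n^{O(1)}\Big)\le O\Big(\frac Q{nq}\Big)+Q^{1/2}n^{O(1)} .
\]
The last term is at most $Q/(nq)$ if $C_1$ is large.
\end{proof}

\section{Deep random circuits}\label{sec:deep}

\begin{proposition}\label{prop:block}
Let $Q=2^q\ge n^{C_1}$ for a sufficiently large constant $C_1$,
with $q\le n/50$ and $n-q$ divisible by $3$.
There is a distribution $\nu_0$ on circuits of depth $O(Q^3/(nq))$ on the chain such that
\[
\norm{M(\nu_0,\rho)}\le e^{-cQ^3}
\]
for every irrep $\rho$ of $\PU(d)$ that is not $Q^{44}$-small.
\end{proposition}

\begin{proof}
Let $\cC$ consist of the first $q$ qubits and $\cE$ of the rest.
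Let $\beta$ be the law of
\[
\sum_s|e_s\rangle\langle e_s|\otimes e^{\ii\omega_s}W_s ,
\]
where the $\omega_s$ are uniform angles
and each $W_s$ is a product of $Q^2$ uniform choices from the generators of \ref{lem:expander} on $\cE$.
All choices are independent.
Let $\beta'$ be the conjugate of $\beta$ by $V\otimes\one$, with $V$ from \ref{lem:basis}.
Put $\nu_0=\beta'*\beta$.

\smallskip
\emph{Depth.}
One step of all $Q$ walks consists of $25$ operations.
Each applies a generator $V_i$ in the branches where some Boolean function $F(s)$ equals $1$.
Up to a phase, a gate is a product of $O(1)$ CNOT gates and Hermitian single-qubit unitaries.
So $V_i$ is, up to a phase, a product of $O(1)$ depth-one involutions.
Splitting each of these in two, we may assume that each leaves some qubit $a$ of $\cE$ idle.
The phases are absorbed into the $\omega_s$.

For such an involution $J$, apply $J$ controlled on $a$, add $F(s)$ to $a$, and repeat both operations.
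The result is $J^{F(s)}$.
By \ref{prop:table}, the depth is $O(Q/(nq))+n^{O(1)}=O(Q/(nq))$.
There are $2Q^2$ steps in $\nu_0$.
The angles $\omega_s$ and the matrices $V^{\pm1}$ take depth $O(Q^2)$ by \ref{lem:synth}.
The total is $O(Q^3/(nq))$.

\smallskip
\emph{Norm.}
Restrict $\rho$ to $K_\emptyset(\cE)\cong\UU(N)^Q$.
In an irreducible constituent $\bigotimes_s\sigma_s$, call $s$ \emph{active} if $\sigma_s$ is nontrivial.
The moment operator of $\beta$ on this constituent is a tensor product over $s$.
The factor of an active branch is zero if scalars act nontrivially in $\sigma_s$.
Otherwise its norm is at most $(1-\Delta)^{Q^2}$ by \ref{lem:expander}.

Let $\Pi_R$ project onto the constituents whose active set is exactly $R$,
and put $\Pi_{\mathrm{few}}=\sum_{\abs R\le\kappa Q}\Pi_R$.
This projector commutes with $M(\beta,\rho)$, and
\[
\norm{(\one-\Pi_{\mathrm{few}})M(\beta,\rho)}\le e^{-\Delta\kappa Q^3}.
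\]
Define $\Pi'_R$ and $\Pi'_{\mathrm{few}}$ in the same way for $\beta'$.
We have $\Pi_R\preceq\Pi(K_R(\cE))$ and $\Pi'_{R'}\preceq\Pi(K'_{R'}(\cE))$.
Summing \ref{prop:level} over at most $4^Q$ pairs $(R,R')$ gives
\[
\norm{M(\nu_0,\rho)}
\le2e^{-\Delta\kappa Q^3}+\norm{\Pi'_{\mathrm{few}}\Pi_{\mathrm{few}}}
\le2e^{-\Delta\kappa Q^3}+4^Q\sqrt2\,e^{-Q^3/2}\le e^{-cQ^3}.\qedhere
\]
\end{proof}

\begin{theorem}[implying the upper bounds in \ref{thm:main}(2,3)]\label{thm:deep}
There are constants $c,C_0>0$ such that, if $n^{C_0}\le D\le4^n$,
there are distributions $\nu,\nu'$ on circuits of depth at most $D$ on the chain with these properties.
\begin{enumerate}
\item $g(\nu)\le e^{-cD}$. Moreover, $\norm{M(\nu,\rho)}\le e^{-cnD\log D}$
for every irrep $\rho$ that does not occur in $\tau_{t,t}$, where $t=\lfloor D^{0.9}\rfloor$.
\item $g(\nu')\le e^{-cnD\log D}$, and $\nu'$ has density $1+O(e^{-cD})$ with respect to $\nu$.
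\end{enumerate}
\end{theorem}

\begin{proof}
Let $q$ be the largest integer such that $n-q$ is divisible by $3$ and $2^{100q}\le D$.
Then $q=\Theta(\log D)$ and $q\le n/50$. Also $Q=2^q\ge n^{C_1}$ if $C_0$ is large.

Fill half of the depth with independent samples of $\nu_0$ from \ref{prop:block}.
There is room for $\Omega(nqD/Q^3)$ of them.
Fill the other half with Haar brickwork, and call the resulting law $\nu$.
By \ref{lem:BH}, $g(\nu)\le e^{-cD}$.
A $Q^{44}$-small irrep of $\PU(d)$ occurs in $\tau_{t,t}$, because $t\ge Q^{88}$.
In all other irreps, \ref{prop:block} gives the norm bound $e^{-\Omega(nqD)}$. This proves (1).

Let $\Lambda$ be the set of nontrivial irreps in $\tau_{t,t}$. It is closed under duality.
Since $n\le Q\le D^{0.01}$,
\[
\sum_{\rho\in\Lambda}(\dim\rho)^2\norm{M(\nu,\rho)}\le d^{4t}e^{-cD}\le\exp(3D^{0.91}-cD)\le e^{-cD/2}.
\]
Now \ref{lem:reweight} gives (2), after decreasing $c$.
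\end{proof}

For the upper bound in \ref{thm:main}(3), take $D=\lfloor L/n\rfloor$.

\section{Lower bounds}\label{sec:lower}

At small depth the obstruction is the usual light cone.

\begin{proposition}[implying the lower bound in \ref{thm:main}(1)]\label{prop:cone}
If $D\le n-2$, then $\gd(n,D)\ge2^{-D-2}$.
\end{proposition}

\begin{proof}
Let $\mathfrak g$ be the space of traceless matrices with the adjoint action,
and let $\rho$ be the induced action on $\End(\mathfrak g)$.
Let $P_0$ project onto $\CC Z_1$.
Let $P_1$ project onto the traceless operators on the first $D+1$ qubits; its rank is $r=4^{D+1}-1$.
Every circuit $U$ of depth $D$ satisfies $\langle P_1,\rho(U)P_0\rangle=1$.
The Haar average of this quantity is $r/(4^n-1)\le\frac14$.
The Hilbert--Schmidt norms of $P_0$ and $P_1$ are $1$ and $\sqrt r$.
Hence $g(\nu)\ge3/(4\sqrt r)\ge2^{-D-2}$ for every distribution $\nu$ on such circuits.
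\end{proof}

At large depth the obstruction is algebraic.
Let $B_t=\binom{d^2+t-1}{t}\le d^{2t}$ be the dimension of the space of homogeneous polynomials
of degree $t$ in the entries of $U$.
Let $\cP_t$ be the space of real functions on $\PU(d)$
that are homogeneous polynomials of degree $t$ in $U$ and of degree $t$ in $\bar U$.
It is invariant under translations, contains the constants, and has dimension at most $B_t^2$.
Norms of functions below are taken with respect to $\mu$.

\begin{lemma}\label{lem:poly}
Every $f\in\cP_t$ satisfies $\norm f_\infty\le B_t\norm f_2$ and
$\abs{\Ex_\nu f-\Ex_\mu f}\le g(\nu)B_t^2\norm f_1$.
\end{lemma}

\begin{proof}
The sum of the squares of an orthonormal basis of $\cP_t$ is invariant under translations,
so it is the constant $\dim\cP_t$. The first inequality follows by Cauchy--Schwarz.
Since $\norm f_2^2\le\norm f_\infty\norm f_1$, it implies $\norm f_2\le B_t\norm f_1$.
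The function $U\mapsto\Ex_{W\sim\nu}f(WU)-\Ex_\mu f$ belongs to $\cP_t$
and has $L^2$ norm at most $g(\nu)\norm f_2$.
Bound its value at the identity by the first inequality.
\end{proof}

\begin{lemma}\label{lem:vanish}
If $B_t>n^{2L}(t+1)^{15L}$, then some nonzero, nonnegative $f\in\cP_t$
vanishes on all circuits with at most $L$ gates.
\end{lemma}

\begin{proof}
Pad the circuits with identity gates. There are at most $n^{2L}$ ways to place the gates.
For each placement, a homogeneous polynomial of degree $t$ in $U$
becomes a polynomial homogeneous of degree $t$ in the $16$ entries of each gate.
These form a space of dimension at most $(t+1)^{15L}$.
So some nonzero $h$ of degree $t$ vanishes on all the circuits.
It does not vanish identically on $\UU(d)$, which is Zariski dense in the complex matrices.
Take $f=\abs h^2$.
\end{proof}

\begin{theorem}[implying the lower bounds in \ref{thm:main}(2,3)]\label{thm:lower}
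If $\max(n,10)\le L\le4^n/100$, then $\gs(n,L)\ge L^{-156L}$.
\end{theorem}

\begin{proof}
For $t\le L^4$ we have $n^{2L}(t+1)^{15L}\le L^{77L}$.
Since $100L\le d^2-1$,
\[
B_{L^4}\ge\binom{L^4+100L}{100L}\ge(L^3/100)^{100L}>L^{77L}.
\]
Let $t\le L^4$ be the least integer with $B_t>L^{77L}$.
Then $B_t\le d^2B_{t-1}\le L^{78L}$.
The function $f$ of \ref{lem:vanish} has $\Ex_\mu f=\norm f_1>0$,
and $\Ex_\nu f=0$ for every distribution $\nu$ on circuits with at most $L$ gates.
By \ref{lem:poly}, $g(\nu)\ge B_t^{-2}$.
\end{proof}

For the lower bound in \ref{thm:main}(2), take $L=nD$.

\section{Exact unitary designs}

An \emph{exact weighted unitary $t$-design} is a finitely supported probability measure
whose averages on $\cP_t$ equal the Haar averages.

\begin{corollary}\label{cor:design}
For a sufficiently large constant $C$ and $n^C\le t\le4^n$,
there is an exact weighted unitary $t$-design consisting of circuits of depth $O(t/\log t)$ on the chain.
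If in addition $t\le4^{(1-\alpha)n}$, every exact $t$-design contains a unitary
that needs $\Omega(\alpha nt/\log t)$ gates, and hence depth $\Omega(\alpha t/\log t)$.
\end{corollary}

\begin{proof}
Choose $D=O(t/\log t)$ so that the measure $\nu'$ of \ref{thm:deep} has $g=g(\nu')<\frac12d^{-8t}$.
Its support is compact and consists of circuits of depth at most $D$.
By Carath\'eodory's theorem, it suffices to show that the Haar average, as a functional on $\cP_t$,
lies in the convex hull of the evaluations at points of this support.

Suppose not. Then some $f\in\cP_t$ with $\Ex_\mu f=0$ and $\norm f_2=1$ is positive on the support.
Applying \ref{lem:poly} to $f^2\in\cP_{2t}$ and to $f$, we get
\[
1-g\,d^{8t}\le\Ex_{\nu'}f^2\le d^{2t}\Ex_{\nu'}f\le g\,d^{6t},
\]
which contradicts the choice of $D$.

Conversely, suppose that an exact design consists of circuits with at most $L$ gates.
By \ref{lem:vanish},
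\[
n^{2L}(t+1)^{15L}\ge B_t\ge(d^2/t)^t\ge4^{\alpha nt},
\]
so $L=\Omega(\alpha nt/\log t)$.
\end{proof}

\end{document}
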